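# The Price of Robustness in Decentralized Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed network with condition number $\chi$, the Distributed Nesterov Method (DNM) solves a problem with condition number $\kappa$ in $O(\sqrt{\chi\kappa}\log\frac1\varepsilon)$ rounds, but it can diverge if the network changes. ADOM tolerates changes at the cost of $O(\chi\sqrt\kappa\log\frac1\varepsilon)$ rounds. We ask whether this cost must be paid when the network *could* change but does not. For methods built from gossip, oracle calls and preset linear combinations, it must. If such a method merely stays bounded under switching, it needs $\Omega(\chi\sqrt\kappa\log\frac1\varepsilon)$ rounds on fixed networks. If it stays bounded on all sequences of connected networks, it needs $\Omega(\chi\kappa\log\frac1\varepsilon)$ rounds, so it is not accelerated at all. Both bounds are tight and hold for one-dimensional quadratics. We also determine the trade-off between speed on fixed networks and the rate of divergence under switching. Finally, we show that storing momentum on the links avoids both bounds. The resulting method matches the rate of DNM on fixed networks and never diverges.

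## 1 Introduction

Consider $n$ nodes that jointly solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x).\tag{1}$$

The function $f_i$ is known only to node $i$, and is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$. In each round, the nodes exchange vectors along the links of an undirected graph whose condition number is at most $\chi$.

### 1.1 Fixed and time-varying networks

If the graph is fixed, the communication complexity of (1) is $\Theta(\sqrt{\chi\kappa}\log\frac1\varepsilon)$ (Scaman et al., 2017). It is attained by DNM (Rogozin et al., 2019), among other methods. If the graph changes arbitrarily, the complexity is $\Theta(\chi\sqrt\kappa\log\frac1\varepsilon)$. The upper bound is that of ADOM (Kovalev et al., 2021a). The lower bound uses a star whose center moves in every round (Kovalev et al., 2021b).

### 1.2 On speed and stability

Kovalev et al. (2021a, Experiment 1) ran both methods on networks that alternate between two graphs. DNM diverged in seven of eight runs, and ADOM converged in all eight. They also observed that DNM, when it converges, can be the faster method.

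A user who does not know whether the network will change would like the speed of DNM if it stays fixed, and convergence otherwise. The known lower bounds allow this, because they only force a method to be slow on networks that actually change. This leads to our question:

> *How fast can a method be on a fixed network if it must not diverge on a changing one?*

The question also arises for ADOM itself, whose parameters depend on $\chi$. Can an accelerated method remain stable when the connectivity is worse than promised?

## 2 Summary of Contributions

### 2.1 Tight lower bounds

We study *linear gossip methods* (Section 4.2). This class contains DNM, ADOM, ADOM+ and their multi-consensus variants. It puts no limit on memory, message length or local computation. Theorems 1 and 2 give the results in Table 1. *Stability under switching costs the square root on $\chi$, and stability under poor connectivity also costs the square root on $\kappa$.*

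**Table 1.** Optimal number of rounds per factor $e$ of accuracy, up to absolute constants, for linear gossip methods on a **fixed** network with spectral gap at least $1/\chi$. The lower bounds in the last three rows are new.

| Requirement on time-varying networks | Rounds | Attained by |
|---|---|---|
| none | $\sqrt{\chi\kappa}$ | DNM |
| growth $O(e^{\beta k})$ if all gaps are $\ge1/\chi$, where $1/\chi\le\beta\le1$ | $\sqrt{\chi\kappa/\beta}$ | DNM with multi-consensus |
| bounded if all gaps are $\ge1/\chi$ | $\chi\sqrt\kappa$ | ADOM |
| bounded if all gaps are $\ge1/(\chi\kappa)$ | $\chi\kappa$ | dual gradient descent |

### 2.2 New algorithm

FlowDNM (Algorithm 1) stores the momentum of DNM as flows on the links, and discards a flow when its link disappears. It has a Lyapunov function that never increases, on any sequence of graphs. Yet it has the $\sqrt{\chi\kappa}$ rate on fixed networks, a quadratic improvement over every equally robust linear gossip method. Alternating it with ADOM gives the optimal fixed and time-varying rates simultaneously.

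### 2.3 Innovations in the analysis

On a fixed network with two kinds of nodes, the output of a method is a polynomial in the ratio of the two populations. Our main observation is that *a randomly switching network can simulate a fixed network in which this ratio is negative or complex*. Stability then bounds the polynomial on a complex disc. The true solution has a pole in this disc, so it cannot be approximated quickly.

Two of our tools are classical: the Fourier decomposition of a graph lift (see Bilu and Linial, 2006, for two-fold lifts) and Bernstein's estimate of Chebyshev coefficients (Trefethen, 2013, Chapter 8). The conclusion resembles the result of Regev and Schiff (2008) that a faulty oracle destroys the quadratic speed-up of quantum search.

### 2.4 Comparison to earlier work

The lower bounds of Kovalev et al. (2021b) and Metelev et al. (2023) allow adaptively chosen coefficients. They work by delaying information, and show that a method is slow on a changing network. Our bounds require preset coefficients, as do those of Arjevani and Shamir (2016) in centralized optimization. In return, they show that the method is already slow on fixed networks.

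Sundararajan et al. (2020) analyze constant-coefficient methods and construct a graph sequence that destabilizes one of them, NIDS. Their lower bound concerns sector-bounded gradients, for which it excludes acceleration even at a single node.

Some methods accelerate gossip by reacting to the topology. Metelev et al. (2023) abandon failed links, and require a connected subgraph that never fails. Dvinskikh et al. (2026) restart Chebyshev iterations, using a known bound on the drift or network-wide detection of changes. FlowDNM needs none of these. Writing momentum as a flow on links goes back to second-order load balancing (Muthukrishnan et al., 1998). Our contribution is the rule for changing links and the guarantee it gives for (1).

## 3 Problem Formulation

### 3.1 Lifted and dual problems

We follow the formulation of Kovalev et al. (2021a). Let $F(x)=\sum_if_i(x_i)$ for $x\in(\mathbb R^d)^n$, and let $P=I-\frac1n\mathbf 1\mathbf 1^\top$. Matrices of size $n\times n$ act on $(\mathbb R^d)^n$ blockwise. Problem (1) amounts to minimizing $F$ on $\mathcal L=\ker P$, and we call the solution $x^*$.

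The dual problem is to minimize the conjugate $F^*$ on $\mathcal L^\perp$. The function $F^*$ is $\frac1\mu$-smooth and $\frac1L$-strongly convex, and the dual solution $z^*$ satisfies $\nabla F^*(z^*)=x^*$. Put $\Delta(z)=F^*(z)-F^*(z^*)$.

Methods start at zero. We measure errors relative to $\|b\|$, where $b_i=\arg\min f_i$. By strong duality,

$$\Delta(0)=F(x^*)-F(b)\le F(0)-F(b)\le\tfrac L2\|b\|^2.\tag{2}$$

### 3.2 Two known results

**Fact 1** (Nesterov's method; Bansal and Gupta, 2019, Section 5.4). *Let $g$ be $\frac1\eta$-smooth and $\frac{\tau^2}\eta$-strongly convex on a Euclidean space, with minimizer $z^*$. Let $y^k=z^k+\frac{1-\tau}{1+\tau}(z^k-z^{k-1})$ and $z^{k+1}=y^k-\eta\nabla g(y^k)$. Then $V^{k+1}\le(1-\tau)V^k$, where*

$$V^k=g(z^k)-g(z^*)+\tfrac1{2\eta}\|(1-\tau)(z^k-z^{k-1})+\tau(z^k-z^*)\|^2.$$

**Fact 2** (Kovalev et al., 2021a, Lemma 4 and the proof of Theorem 1). *Suppose the gossip matrices satisfy $\frac1\chi P\preceq W(k)\preceq P$, and let $\tau_A=1/(7\chi\sqrt\kappa)$. The iterates $z^k,z_f^k\in\mathcal L^\perp$ and $m^k$ of ADOM, and its output $x^k$, satisfy $\Phi^{k+1}\le(1-\tau_A)\Phi^k$ and $\|x^k-x^*\|^2\le\Phi^k/(2\mu^2)$, where*

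$$\Phi^k=\|z^k+Pm^k-z^*\|^2+4L(1-\tau_A)\Delta(z_f^k)+6\|Pm^k\|^2.$$

## 4 Decentralized Communication

### 4.1 Gossip matrices

In round $k$, the link $\{i,j\}$ has weight $w_{ij}(k)\ge0$, where zero means that the link is absent. The gossip matrix $W(k)$ is the weighted Laplacian, and $\lambda_k$ is its second smallest eigenvalue. We write $\mathcal W(\chi)$ for the set of Laplacians with

$$\tfrac1\chi P\preceq W\preceq P.$$

The set $\mathcal W(\infty)$ includes disconnected graphs. Throughout, $2\le\chi<\infty$ and $\chi\le\hat\chi\le\infty$. We ask for speed on fixed networks in $\mathcal W(\chi)$ and for stability on sequences in $\mathcal W(\hat\chi)$.

### 4.2 Linear gossip methods

Our lower bounds use only the instances

$$f_i(x)=\tfrac{a_i}2(x-b_i)^2,\qquad x\in\mathbb R,\quad a_i\in\{\mu,L\}.\tag{3}$$

Call node $i$ *stiff* if $a_i=L$ and *flat* if $a_i=\mu$.

**Definition 1.** A *linear gossip method* is a method that, on the instances (3), takes the form

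$$s_i^0=b_i\,\mathsf c(a_i),\qquad u_i^k=\mathsf C_k(a_i)s_i^k,\qquad x_i^k=\mathsf D_k(a_i)s_i^k,$$

$$s_i^{k+1}=\mathsf A_k(a_i)s_i^k+\mathsf B_k(a_i)\sum_jW_{ij}(k)u_j^k.$$

The memory $s_i^k$ and the message $u_i^k$ are real vectors whose dimensions may grow with $k$. The coefficients may depend on $\mu,L,\chi,\hat\chi$ and the target accuracy, but not on $n$, $b$ or the gossip matrices.

This covers every method in which all nodes follow one preset schedule of linear combinations, multiplications by $W(k)$, and calls to gradient, conjugate-gradient or proximal oracles. A multiplication that needs the result of another one belongs to a later round. We will repeatedly use the fact that *$x^k$ is affine in each of $W(0),\dots,W(k-1)$ separately*.

**Definition 2.** A method has *fixed-network rate* $\rho$ if, for some constant $C$,

$$\|x^k-x^*\|\le Ce^{-\rho k}\|b\|$$

for all $k$, all instances and all constant sequences in $\mathcal W(\chi)$. For $\beta\ge0$, the method is *$(\hat\chi,\beta)$-robust* if $\sup_ke^{-\beta k}\|x^k\|<\infty$ for each instance and each sequence in $\mathcal W(\hat\chi)$.

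Thus $(\hat\chi,0)$-robustness asks only that every individual run be bounded.

## 5 The Lower Bound and its Analysis

### 5.1 Design of the hard instances

Fix a linear gossip method and put $K=\chi\kappa$. For $t\in\mathbb C$, start from $s_L^0=0$ and $s_\mu^0=\mathsf c(\mu)$, write $u_a^k=\mathsf C_k(a)s_a^k$, and iterate

$$\begin{aligned}s_L^{k+1}&=\mathsf A_k(L)s_L^k+\tfrac1\chi\,\mathsf B_k(L)(u_L^k-u_\mu^k),\\ s_\mu^{k+1}&=\mathsf A_k(\mu)s_\mu^k+t\,\mathsf B_k(\mu)(u_\mu^k-u_L^k).\end{aligned}\tag{4}$$

Then $q_T(t)=\mathsf D_T(\mu)s_\mu^T$ is a polynomial of degree at most $T$. Speed controls it on a real interval.

**Lemma 1.** *If $\|x^T-x^*\|\le\varepsilon\|b\|$ for all instances (3) and all fixed networks in $\mathcal W(\chi)$, then*

$$\Big|q_T(t)-\frac1{1+Kt}\Big|\le\varepsilon\qquad\text{for all }t\in[0,\tfrac12].$$

Stability controls it on a complex disc.

**Lemma 2.** *For each integer $m\ge2$ there is an instance $\mathcal I_m$ of the form (3), with $4(\lfloor\chi/2\rfloor+m)$ nodes and $x^*=0$, that has the following property. If $\|x^T\|\le\Gamma\|b\|$ on $\mathcal I_m$ for all sequences in $\mathcal W(\hat\chi)$, then*

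$$|q_T(t)|\le\Gamma\exp\Big(\Big(\frac2m+\frac3{\hat\chi}\Big)T\Big)\qquad\text{for all }t\in\mathbb C\text{ with }|t|\le\frac1{8m}.$$

To see where negative $t$ comes from, imagine two copies of a network holding opposite data. A flat node that has just talked to a stiff node trades places with its twin in the other copy. Each flat population then receives the influence of the stiff nodes with the wrong sign. Trades are rare, so they disturb the rest of the memory very little. Four copies give complex $t$.

The next lemma connects the two kinds of control.

**Lemma 3.** *Let $q$ be a polynomial with $|q(t)-(1+Kt)^{-1}|\le\varepsilon$ on $[0,\ell]$. Write $q\big(\frac\ell4(2-\xi-\xi^{-1})\big)=\sum_jc_j\xi^j$. Then, for every integer $j\ge0$,*

$$\varepsilon\ge\tfrac14e^{-2j/\sqrt{K\ell}}-\sum_{r\ge0}(r+1)|c_{j+r}|.$$

The last lemma lets us work with bounds on individual runs.

**Lemma 4.** *For a $(\hat\chi,\beta)$-robust linear gossip method and a fixed instance (3), the quantity $\sup_ke^{-\beta k}\|x^k\|$ is bounded uniformly over sequences in $\mathcal W(\hat\chi)$.*

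### 5.2 Main theorems

**Theorem 1.** *Let $\beta\ge0$ and*

$$\bar\rho=52\max\left\{\frac{14}{\chi\kappa},\ \sqrt{\frac{\beta+3/\hat\chi}{\chi\kappa}}\right\}.$$

*Every linear gossip method satisfies the following.*

*(a) Suppose that, on all instances (3), the error after $T$ rounds is at most $\varepsilon\|b\|$ for fixed networks in $\mathcal W(\chi)$, and at most $e^{\beta T}\|b\|$ for sequences in $\mathcal W(\hat\chi)$. Then $\ln\frac1\varepsilon\le6+\bar\rho T$.*

*(b) If the method is $(\hat\chi,\beta)$-robust and has fixed-network rate $\rho$, then $\rho\le\bar\rho$.*

We have not optimized the constants. Let $\rho^*(\hat\chi,\beta)$ be the supremum of the fixed-network rates of $(\hat\chi,\beta)$-robust linear gossip methods.

**Theorem 2.** *For $0\le\beta\le1$ and $\chi\kappa\le\hat\chi\le\infty$,*

$$\rho^*(\chi,\beta)=\Theta\left(\sqrt{\frac{\beta+1/\chi}{\chi\kappa}}\right),\qquad\rho^*(\hat\chi,0)=\Theta\left(\frac1{\chi\kappa}\right).$$

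Proofs are in the appendix.

### 5.3 Consequences for existing algorithms

- **ADOM is optimal even on fixed networks** among linear gossip methods that stay bounded under switching.

- **No choice of coefficients repairs DNM.** For large $\chi$, every linear gossip method with rate $\Omega(1/\sqrt{\chi\kappa})$ has a run in $\mathcal W(\chi)$ whose error is $e^{\Omega(k)}$ for infinitely many $k$.

- **Underestimating $\chi$ by a constant factor can cause divergence.** Suppose a linear gossip method has rate $c/(\chi\sqrt\kappa)$ with $c\le1$, as ADOM does, and let $\kappa>(728/c)^2$. Put $\hat\chi=(104/c)^2\chi$. By Theorem 1(b), the method is not $(\hat\chi,\beta)$-robust for any $\beta<1/\hat\chi$.

- **Acceleration requires network-dependent tuning.** A linear gossip method that converges whenever $\inf_k\lambda_k>0$ has fixed-network rate $O(1/(\chi\kappa))$.

## 6 FlowDNM: Algorithm and its Analysis

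The proof of Lemma 2 exploits the fact that a node keeps what it received from a neighbor after that neighbor has left. We now let each node remember which link each part of its momentum came from.

> **Algorithm 1** FlowDNM
>
> 1. **input:** $z^0\in\mathcal L^\perp$, $\eta=\frac\mu4$, $\tau=\frac1{2\sqrt{\chi\kappa}}$, $\theta=\frac{1-\tau}{1+\tau}$
> 2. set $\varphi^0_{ij}=0$ for all $i,j$
> 3. **for** $k=0,1,2,\dots$, at each node $i$ **do**
> 4. $\quad y_i^k=z_i^k+\theta\sum_j\varphi_{ij}^k$
> 5. $\quad x_i^k=\nabla f_i^*(y_i^k)$; send $x_i^k$ to the current neighbors
> 6. $\quad c_{ij}^k=\min\{1,\ w_{ij}(k)/w_{ij}(k-1)\}$
> 7. $\quad\varphi_{ij}^{k+1}=\theta c_{ij}^k\varphi_{ij}^k-\eta\,w_{ij}(k)(x_i^k-x_j^k)$
> 8. $\quad z_i^{k+1}=z_i^k+\sum_j\varphi_{ij}^{k+1}$

We set $W(-1)=W(0)$, and $c_{ij}^k=0$ if $w_{ij}(k-1)=0$. Each node sends one vector per round and stores one vector per current neighbor. The flows are antisymmetric, so $z^k,y^k\in\mathcal L^\perp$.

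### 6.1 Design and analysis of the new algorithm

On a fixed network, Algorithm 1 is DNM with stepsize $\mu/4$. When a link weakens or disappears, line 6 cancels part or all of its flow. This can raise the dual objective, but by no more than the kinetic energy that is discarded. Accordingly, define

$$E^k=\frac1{2\eta}\sum_{i<j:\ w_{ij}(k-1)>0}\frac{\|\varphi_{ij}^k\|^2}{w_{ij}(k-1)},\qquad\Psi^k=\Delta(z^k)+E^k.$$

**Lemma 5.** *For every sequence in $\mathcal W(\infty)$,*

$$\Psi^{k+1}\le\Big(1-\min\Big\{\tau,\frac{\lambda_k}{16\kappa}\Big\}\Big)\Psi^k,\qquad\|x^k-x^*\|^2\le\frac{4L}{\mu^2}\Psi^k.$$

**Lemma 6.** *If $W(k-1)=W(k)=\dots=W(k+r-1)\in\mathcal W(\chi)$, then $\Psi^{k+r}\le27(1-\tau)^r\Psi^k$.*

### 6.2 Main convergence theorem

Lemmas 5 and 6, together with (2), give the following.

**Theorem 3.** *Let $z^0=0$. On every sequence in $\mathcal W(\infty)$, FlowDNM satisfies*

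$$\|x^k-x^*\|^2\le2\kappa^2\|b\|^2\prod_{j<k}\Big(1-\min\Big\{\frac1{2\sqrt{\chi\kappa}},\frac{\lambda_j}{16\kappa}\Big\}\Big).$$

*On every fixed network in $\mathcal W(\chi)$, it also satisfies*

$$\|x^k-x^*\|^2\le54\kappa^2\|b\|^2\Big(1-\frac1{2\sqrt{\chi\kappa}}\Big)^k.$$

A run of FlowDNM never ends with a larger dual objective than it started with, so it can be combined with ADOM. Let $N=\lceil14\chi\sqrt\kappa\rceil$. Starting from $z=0$, alternate between two blocks:

1. Run FlowDNM for $N$ rounds from $z^0=z$, and set $z=z^N$.
2. Run ADOM for $N$ rounds from $z^0=z_f^0=z$ and $m^0=0$, and set $z=z_f^N$.

**Corollary 1.** *This method reaches error $\varepsilon\|b\|$, for $\varepsilon\le\frac12$, in $O(\chi\sqrt\kappa\log\frac\kappa\varepsilon)$ rounds on every sequence in $\mathcal W(\chi)$. If the sequence is constant, it needs only $O(\sqrt{\chi\kappa}\log\frac\kappa\varepsilon)$ rounds.*

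### 6.3 Scope of the results

Theorem 1 applies to the methods of Definition 1. FlowDNM lies outside this class because it reads individual link weights. Nonlinear safeguards, such as clipping to a ball known to contain the solution, also lie outside it.

For $\chi\ll\hat\chi\ll\chi\kappa$, our bounds do not match. They place $1/\rho^*(\hat\chi,0)$ between $\Omega(\sqrt{\chi\hat\chi\kappa})$ and $O(\min\{\hat\chi\sqrt\kappa,\chi\kappa\})$. We leave this range open.

# Appendix

## A Proof of Lemma 1

By continuity, it suffices to consider $t\in(0,\frac12]$ with $\chi t=n_L/n_\mu$ for integers $n_L,n_\mu\ge2$. Take $n_L$ stiff nodes with $b_i=0$ and $n_\mu$ flat nodes with $b_i=1$. The solution of (1) is

$$\frac{\mu n_\mu}{\mu n_\mu+Ln_L}=\frac1{1+Kt}.$$

Let $Q$ be the projector that subtracts the mean within each of the two groups. It is the weighted Laplacian of two disjoint cliques, and $Q\preceq P$. Put $\lambda=t+1/\chi\le1$ and $W=\lambda P+(1-\lambda)Q\in\mathcal W(\chi)$.

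Suppose the two groups send $u_L$ and $u_\mu$. Since $n_\mu/n=1/(1+\chi t)$, the vector $Wu$ equals $\frac1\chi(u_L-u_\mu)$ at stiff nodes and $t(u_\mu-u_L)$ at flat nodes. By induction, the memories follow (4), and every flat node outputs $q_T(t)$. Hence

$$n_\mu\big|q_T(t)-(1+Kt)^{-1}\big|^2\le\varepsilon^2\|b\|^2=\varepsilon^2n_\mu.\qquad\square$$

## B Proof of Lemma 2

**The instance.** Let $h=\lfloor\chi/2\rfloor$, $\omega=h/\chi\in(\frac14,\frac12]$ and $\nu=1/m$. Arrange the nodes in $h$ stiff columns and $m$ flat columns, with four nodes in each column. Give the nodes $v$ of each column distinct labels $g_v^0\in G=\{1,\mathrm i,-1,-\mathrm i\}$.

Set $b_v=\operatorname{Re}g_v^0$ at flat nodes and $b_v=0$ at stiff nodes. Then $x^*=0$ and $\|b\|^2=2m$. The labels serve only to define the instance and the networks, and the method does not see them.

**Passing to disconnected graphs.** Let $\delta=1/\hat\chi\le\frac12$. Every $W\in\mathcal W(\infty)$ is an affine combination of two matrices in $\mathcal W(\hat\chi)$:

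$$W=\tfrac1{1-\delta}\big[(1-\delta)W+\delta P\big]-\tfrac\delta{1-\delta}P.$$

The absolute values of the two coefficients sum to $\frac{1+\delta}{1-\delta}\le e^{3\delta}$. Since $x^T$ is affine in each gossip matrix,

$$\|x^T\|\le\Gamma e^{3T/\hat\chi}\|b\|\quad\text{for all sequences in }\mathcal W(\infty).\tag{5}$$

**The random network.** Fix $t\in\mathbb C$ with $|t|\le\nu/8$, and define

$$\sigma=\frac{(1-\nu)t}{\nu(\omega-t)},\qquad\gamma=\frac{(1-\nu)\omega}{\omega-t}.$$

Direct calculation gives

$$1-\nu+\nu\sigma=\gamma,\qquad\nu\sigma\omega=\gamma t.\tag{6}$$

Using $\omega>\frac14$ and $\nu\le\frac12$, we also get

$$|\sigma|\le\frac{1-\nu}{2-\nu}\le\frac12,\qquad\frac1{|\gamma|}\le\frac{1+\nu/2}{1-\nu}\le e^{2\nu}.\tag{7}$$

The convex hull of $G$ contains the disc of radius $\frac12$ about zero, so it contains $\sigma$. By (6), it contains $\gamma$ as well.

In round $k$, draw the following independently of each other and of the past:

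- a uniformly random stiff column $I_k$ and a uniformly random flat column $J_k$;
- elements $\zeta_k,\zeta_k'\in G$ with $\mathbb E\zeta_k=\sigma$ and $\mathbb E\zeta_k'=\gamma$.

Join each node of $I_k$ to the node of $J_k$ that has the same current label, using weight $\omega$. There are no other links. The Laplacian of this matching has eigenvalues $0$ and $2\omega\le1$, so it belongs to $\mathcal W(\infty)$. After the round, multiply the labels in $J_k$ by $\zeta_k$ and the labels in all stiff columns by $\zeta_k'$. This gives the labels $g_v^{k+1}$.

**The mean dynamics.** For a column $j$, put

$$S_j^k=\tfrac12\sum_{v\in j}g_v^ks_v^k,$$

and define $U_j^k$ and $X_j^k$ in the same way from $u_v^k$ and $x_v^k$. Linked nodes have equal labels. Therefore, for a stiff column $i$,

$$S_i^{k+1}=\zeta_k'\Big[\mathsf A_k(L)S_i^k+\mathbb 1_{\{i=I_k\}}\,\omega\,\mathsf B_k(L)(U_i^k-U_{J_k}^k)\Big],$$

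and for a flat column $j$,

$$S_j^{k+1}=\begin{cases}\zeta_k\big[\mathsf A_k(\mu)S_j^k+\omega\,\mathsf B_k(\mu)(U_j^k-U_{I_k}^k)\big],&j=J_k,\\ \mathsf A_k(\mu)S_j^k,&j\ne J_k.\end{cases}$$

Let $\bar S_L^k$ and $\bar S_\mu^k$ be the expected averages of $S_j^k$ over the stiff and the flat columns, and let $\bar U_a^k=\mathsf C_k(a)\bar S_a^k$. The draws in round $k$ are independent of all $S_j^k$, so

$$\begin{aligned}\bar S_L^{k+1}&=\gamma\Big[\mathsf A_k(L)\bar S_L^k+\tfrac\omega h\,\mathsf B_k(L)(\bar U_L^k-\bar U_\mu^k)\Big],\\ \bar S_\mu^{k+1}&=(1-\nu+\nu\sigma)\,\mathsf A_k(\mu)\bar S_\mu^k+\nu\sigma\omega\,\mathsf B_k(\mu)(\bar U_\mu^k-\bar U_L^k).\end{aligned}$$

By (6) and $\omega/h=1/\chi$, this is recursion (4) with both right-hand sides multiplied by $\gamma$. The initial values agree with those of (4), because $\frac12\sum_{g\in G}g\operatorname{Re}g=1$. Consequently,

$$\gamma^Tq_T(t)=\mathbb E\Big[\frac1m\sum_{j\text{ flat}}X_j^T\Big].$$

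The outputs are real, so $|X_j^T|^2\le\frac12\sum_{v\in j}(x_v^T)^2$. By the Cauchy–Schwarz inequality, the quantity inside the expectation has modulus at most $\|x^T\|/\sqrt{2m}=\|x^T\|/\|b\|$. Now apply (5) and (7). $\square$

## C Proof of Lemma 3

Let $R=\sqrt{1+K\ell}$ and $\varrho=\frac{R-1}{R+1}$. For $|\xi|=1$, the point $t=\frac\ell4(2-\xi-\xi^{-1})$ lies in $[0,\ell]$, and

$$1+Kt=\tfrac{(R+1)^2}4(1-\varrho\xi)(1-\varrho/\xi).$$

Since $1-\varrho^2=4R/(R+1)^2$, it follows that

$$\frac1{1+Kt}=\frac1R\sum_{r\in\mathbb Z}\varrho^{|r|}\xi^r.$$

Consider the test function

$$\psi(\xi)=\xi^{-j}(1-\varrho/\xi)^{-2}=\sum_{r\ge0}(r+1)\varrho^r\xi^{-j-r}.$$

The mean of $|\psi|$ on the unit circle is $(1-\varrho^2)^{-1}$. Averaging $\big((1+Kt)^{-1}-q(t)\big)\psi(\xi)$ over the circle therefore gives

$$\frac\varepsilon{1-\varrho^2}\ge\frac{\varrho^j}{R(1-\varrho^2)^2}-\sum_{r\ge0}(r+1)|c_{j+r}|.$$

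Multiply by $1-\varrho^2\le1$. The claim follows from $R(1-\varrho^2)\le4$ and

$$\ln\frac1\varrho=2\operatorname{arsinh}\frac1{\sqrt{K\ell}}\le\frac2{\sqrt{K\ell}}.\qquad\square$$

## D Proof of Lemma 4

For fixed $n$, the set $\mathcal W(\hat\chi)$ is compact and convex. Sequences in it form a compact metrizable space under the product topology. For an integer $C$, the sequences on which $\|x^k\|\le Ce^{\beta k}$ for all $k$ form a closed set $\Omega_C$. By robustness these sets cover the space. By Baire's theorem, some $\Omega_C$ has an interior point $(W'(k))_{k\ge0}$.

Hence there are an integer $j$ and $\delta\in(0,1)$ with the following property. Any sequence belongs to $\Omega_C$ once its first $j$ entries $W(k)$ are replaced by $(1-\delta)W'(k)+\delta W(k)$. Now

$$W(k)=\tfrac1\delta\big[(1-\delta)W'(k)+\delta W(k)\big]-\tfrac{1-\delta}\delta W'(k),$$

and $W'(k)$ is itself such a replacement. Expanding $x^k$ affinely in the first $j$ matrices gives $\|x^k\|\le(2/\delta)^jCe^{\beta k}$ for every sequence. $\square$

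## E Proof of Theorem 1

Let $\nu_0=\max\{196/K,\ \beta+3/\hat\chi\}$, so that $\bar\rho=52\sqrt{\nu_0/K}$. Let $\varepsilon$ bound the relative error after $T$ rounds on fixed networks. We prove that

$$\ln\tfrac1\varepsilon\le6+\ln C+\bar\rho T,\tag{8}$$

where $C=1$ in part (a), and $C\ge1$ does not depend on $T$ in part (b). This gives (a) directly, and gives (b) on letting $T\to\infty$.

**Case $\nu_0>\frac12$.** Apply Lemmas 1 and 3 with $\ell=\frac12$ and $j=T+1$. Since $\deg q_T\le T$, the sum in Lemma 3 vanishes. Using $K\ge2$, we obtain

$$\ln\tfrac1\varepsilon\le\ln4+2+T\sqrt{8/K},$$

which implies (8).

**Case $\nu_0\le\frac12$.** Let $m=\lfloor1/\nu_0\rfloor\ge2$ and $\nu=1/m$, so that $\nu_0\le\nu\le\frac32\nu_0$. The hypothesis of Lemma 2 holds with $\Gamma=Ce^{\beta T}$. This is assumed in (a), and follows from Lemma 4 in (b). Hence

$$|q_T(t)|\le M:=Ce^{3\nu T}\qquad\text{for }|t|\le\nu/8.$$

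Take $\ell=\nu/12$. On the circle $|\xi|=e$, we have $\big|\frac\ell4(2-\xi-\xi^{-1})\big|\le1.3\,\ell\le\nu/8$. Cauchy's estimate gives $|c_j|\le Me^{-j}$ for the coefficients in Lemma 3.

Put $\alpha=7/\sqrt{K\nu}$, so that $2/\sqrt{K\ell}\le\alpha\le\frac12$. Since $\sum_{r\ge0}(r+1)e^{-r}<3$, Lemmas 1 and 3 give

$$\varepsilon\ge\tfrac14e^{-\alpha j}-3Me^{-j}.$$

Choose $j=\lceil2\ln(24M)\rceil\le7.4+2\ln M$. Then $3Me^{-j}\le\frac18e^{-j/2}\le\frac18e^{-\alpha j}$, and so

$$\ln\tfrac1\varepsilon\le\ln8+\alpha j\le6+\ln C+42\,T\sqrt{\nu/K}.$$

Since $42\sqrt{3/2}<52$, this proves (8). $\square$

## F Proof of Theorem 2

Theorem 1(b) gives both upper bounds on $\rho^*$. It remains to exhibit methods that attain them. In each case, (2) bounds the initial potential uniformly in terms of $\|b\|^2$.

**The case $\hat\chi\ge\chi\kappa$.** Use dual gradient descent: $x^k=\nabla F^*(z^k)$ and $z^{k+1}=z^k-\mu W(k)x^k$. Smoothness and strong convexity of $F^*$ give the standard estimate

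$$\Delta(z^{k+1})\le\Delta(z^k)-\tfrac\mu2\|x^k\|_{W(k)}^2\le(1-\lambda_k/\kappa)\Delta(z^k).$$

So the method is $(\infty,0)$-robust and has rate $1/(2\chi\kappa)$.

**The case $\hat\chi=\chi$ and $\beta\le4/\chi$.** By Fact 2, ADOM is $(\chi,0)$-robust and has rate $1/(14\chi\sqrt\kappa)$.

**The case $\hat\chi=\chi$ and $4/\chi<\beta\le1$.** Let $r=\lceil3/\beta\rceil\le4/\beta\le\chi$. In $r$ rounds, the nodes can multiply by

$$\widetilde W_j=I-(I-W(jr+r-1))\cdots(I-W(jr)).$$

With $\tau=\sqrt{r/(2K)}$ and $z^{-1}=z^0=0$, run

$$y^j=z^j+\tfrac{1-\tau}{1+\tau}(z^j-z^{j-1}),\qquad z^{j+1}=y^j-\mu\widetilde W_j\nabla F^*(y^j),$$

and output $\nabla F^*(y^j)$ during step $j$.

On any sequence, $\|\widetilde W_j\|\le2$ and $\widetilde W_jx^*=0$. Therefore

$$\|z^{j+1}-z^*\|\le3\|y^j-z^*\|\le9\max\{\|z^j-z^*\|,\|z^{j-1}-z^*\|\}.$$

Since $9^{1/r}\le e^\beta$, the method is $(\chi,\beta)$-robust.

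On a fixed network, the eigenvalues of $\widetilde W$ on $\mathcal L^\perp$ lie in $[1-e^{-r/\chi},1]\subseteq[\frac r{2\chi},1]$. Fact 1 applies on $\mathcal L^\perp$ with $\eta=\mu$ and the norm $\|\cdot\|_{\widetilde W^+}$, where $^+$ denotes the pseudoinverse. The rate per round is $\tau/(2r)\ge\sqrt{\beta/(32K)}$. $\square$

## G Proof of Lemma 5

For antisymmetric flows supported on the links of round $k$, let $\|\varphi\|_k^2=\sum_{i<j}\|\varphi_{ij}\|^2/w_{ij}(k)$, summing over those links. Define

$$(\operatorname{div}\varphi)_i=\sum_j\varphi_{ij},\qquad(\partial_kx)_{ij}=w_{ij}(k)(x_i-x_j).$$

Then $\langle\partial_kx,\varphi\rangle_k=\langle x,\operatorname{div}\varphi\rangle$ and $\operatorname{div}\partial_k=W(k)\preceq I$. In particular, $\|\operatorname{div}\varphi\|\le\|\varphi\|_k$.

Write $x=x^k$ and $W=W(k)$. Split $\theta\varphi^k$ into the retained part $\psi_{ij}=\theta c_{ij}^k\varphi_{ij}^k$ and the discarded part $\psi'=\theta\varphi^k-\psi$. The algorithm gives

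$$\varphi^{k+1}=\psi-\eta\,\partial_kx,\qquad z^{k+1}-y^k=-\operatorname{div}\psi'-\eta Wx.$$

By convexity and smoothness of $F^*$ at $y^k$,

$$\begin{aligned}\Delta(z^{k+1})&\le\Delta(z^k)+\langle x,z^{k+1}-z^k\rangle+\tfrac1{2\mu}\|z^{k+1}-y^k\|^2\\&\le\Delta(z^k)+\langle x,\operatorname{div}\psi\rangle-\eta\|x\|_W^2+\tfrac1\mu\|\psi'\|_{k-1}^2+\tfrac{\eta^2}\mu\|x\|_W^2.\end{aligned}$$

Expanding the kinetic energy, we get

$$E^{k+1}=\tfrac1{2\eta}\|\psi\|_k^2-\langle x,\operatorname{div}\psi\rangle+\tfrac\eta2\|x\|_W^2.$$

Write $c=c_{ij}^k\in[0,1]$. If $c>0$, then $c^2/w_{ij}(k)\le c/w_{ij}(k-1)$. Since $c+(1-c)^2\le1$, it follows that

$$\|\psi\|_k^2+\|\psi'\|_{k-1}^2\le\theta^2\|\varphi^k\|_{k-1}^2.$$

Combining the last three displays and using $\eta=\mu/4$, we obtain

$$\Psi^{k+1}\le\Psi^k-(1-\theta^2)E^k-\tfrac{\mu\lambda_k}{16}\|Px\|^2.\tag{9}$$

Next, $\|y^k-z^k\|^2\le2\eta E^k=\frac\mu2E^k$. Strong convexity on $\mathcal L^\perp$ gives $\Delta(y^k)\le\frac L2\|Px\|^2$. By smoothness and Young's inequality,

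$$\Delta(z^k)\le\Delta(y^k)+\tfrac\mu2\|Px\|^2+\tfrac1\mu\|y^k-z^k\|^2\le L\|Px\|^2+\tfrac12E^k.$$

Thus $\Psi^k\le L\|Px\|^2+\frac32E^k$. As $\tau\le\frac12$, we have $1-\theta^2=4\tau/(1+\tau)^2\ge\frac32\tau$. So (9) implies the first claim. The second follows from

$$\mu^2\|x-x^*\|^2\le\|y^k-z^*\|^2\le4L\Delta(z^k)+\mu E^k\le4L\Psi^k.\qquad\square$$

## H Proof of Lemma 6

Let $W$ be the common matrix, and put $z^{-1}=z^0$. In the rounds concerned no flow is discarded, and $\operatorname{div}\varphi^j=z^j-z^{j-1}$. Hence

$$y^j=z^j+\theta(z^j-z^{j-1}),\qquad z^{j+1}=y^j-\eta W\nabla F^*(y^j).$$

Equip $\mathcal L^\perp$ with the norm $\|\cdot\|_{W^+}$. In this norm, $F^*$ has gradient $W\nabla F^*$ and is $\frac1\eta$-smooth. It is strongly convex with constant $\frac1{\chi L}=\frac{\tau^2}\eta$. Fact 1 gives $V^{k+r}\le(1-\tau)^rV^k$.

Let $H^j=\frac1{2\eta}\|z^j-z^{j-1}\|_{W^+}^2$. Strong convexity gives $\frac{\tau^2}{2\eta}\|z^j-z^*\|_{W^+}^2\le\Delta(z^j)$. Using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, we get

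$$V^j\le3\big(\Delta(z^j)+H^j\big),\qquad(1-\tau)^2H^j\le2V^j.$$

The second inequality and $\tau\le\frac12$ imply $\Delta(z^j)+H^j\le9V^j$. Therefore

$$\Delta(z^{k+r})+H^{k+r}\le27(1-\tau)^r\big(\Delta(z^k)+H^k\big).$$

It remains to treat $E^j-H^j$. Flows split orthogonally into $\operatorname{range}\partial_k$ and $\ker\operatorname{div}$. The first component of $\varphi^j$ has norm $\|\operatorname{div}\varphi^j\|_{W^+}$, so it contributes exactly $H^j$ to $E^j$. Line 7 multiplies the second component by $\theta$. Thus $E^j-H^j$ is nonnegative and is multiplied by $\theta^2\le1-\tau$ in each round. Adding the two estimates proves the lemma. $\square$

## I Proof of Corollary 1

Consider a block that starts from $z$.

For ADOM, Fact 2 gives $\Phi^0\le(2L+4L(1-\tau_A))\Delta(z)$. Since $N\tau_A\ge2$,

$$\Delta(z_f^N)\le2e^{-2}\Delta(z)\le\tfrac13\Delta(z).$$

For FlowDNM, Lemma 5 gives $\Delta(z^N)\le\Psi^0=\Delta(z)$. In either block, every output satisfies $\|x-x^*\|^2\le4L\Delta(z)/\mu^2$. By (2), on every sequence in $\mathcal W(\chi)$,

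$$\|x^k-x^*\|^2\le2\kappa^2\,3^{-\lfloor k/(2N)\rfloor}\|b\|^2.$$

Now let the network be fixed. We have $N\tau\ge7>2\ln27$. By Lemma 6, each FlowDNM block therefore multiplies $\Delta$ by at most $e^{-N\tau/2}$. Each ADOM block follows a FlowDNM block of the same length, and Lemma 6 also covers the rounds inside a FlowDNM block. Hence, for all $k$,

$$\|x^k-x^*\|^2\le54\kappa^2e^{-k\tau/4}\|b\|^2.$$

Both claims follow. $\square$
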